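\documentclass[aps,prl,twocolumn]{revtex4}

\usepackage{amsmath,amsfonts}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\proj}[1]{| #1\rangle\!\langle #1 |}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{1\!\mathrm{l}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rhoMLE}{\hat\rho_{\mathrm{MLE}}}
\newcommand{\rhoH}{\hat\rho_{\mathrm{H}}}
\newcommand{\rhoadd}{\rho_{\mathrm{add}}}

\begin{document}

\title{The Hedged Likelihood Bound from a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hedged maximum likelihood (HMLE) estimates a $d$-dimensional quantum state by maximizing the likelihood times $\det(\rho)^\beta$. Blume-Kohout showed that the estimate retains at least a fraction $e^{-d\beta}$ of the maximum likelihood. This paper proves that theorem, in full generality, by comparing the estimate with one explicit state. The proof uses no derivative, integral, limit, or duality. Varying its one parameter gives the optimal constant, $e^{-(d-1)\beta}$. A short proof that the hedging function is unique is also included.
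\end{abstract}

\maketitle

The maximum likelihood estimate $\rhoMLE$ of a quantum state often has zero eigenvalues, and so declares some events impossible on the strength of finite data. Blume-Kohout's remedy \cite{RBK10} is to multiply the likelihood $\cL(\rho)$ by $\det(\rho)^\beta$, with $\beta>0$, before maximizing. The resulting estimate $\rhoH$ has full rank. His main theorem says that it also fits the data nearly as well as $\rhoMLE$ does. In dimension $d$, for every measurement and every dataset,
\begin{equation}\label{eq:Main}
\frac{\cL(\rhoH)}{\cL(\rhoMLE)} \geq e^{-d\beta}.
\end{equation}

This Letter gives an elementary proof, built on one observation. {\bf To obtain Eq.~\ref{eq:Main}, it is enough to know that the hedged likelihood of $\rhoH$ is at least that of the single state
\begin{equation}\label{eq:Rival}
\tau = \Big(1-\frac1d\Big)\rhoH + \frac1d\,\rhoMLE .
\end{equation}}%
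I first review the existing arguments, then state the results precisely and compare the proofs.

\textbf{Background:} The original proof \cite{RBK10} is a mechanical analogy. It raises the hedging parameter gradually from $0$ to $\beta$, follows the maximizer from $\rhoMLE$ to $\rhoH$, and bounds the work done along that path by means of a monotonicity argument for the forces.

The simplest earlier argument that I know comes from convex optimization. The term $-\beta\log\det\rho$ is a logarithmic barrier, so the standard suboptimality bound for barrier methods applies \cite{BV04}. In the present setting it runs as follows. The maximizer $\rhoH$ is an interior point, and the gradient of $\log\det\rho$ is $\rho^{-1}$. By Lagrange's condition, $\nabla\log\cL(\rhoH)+\beta\rhoH^{-1}$ is a multiple of $\Id$. The concave function $\log\cL$ lies below its tangent plane, so
\begin{equation}\label{eq:Barrier}
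\log\frac{\cL(\rhoMLE)}{\cL(\rhoH)}
\leq \beta\,\Tr\big[\rhoH^{-1}(\rhoH-\rhoMLE)\big] \leq d\beta .
\end{equation}
Both halves of this argument appear in the tomography literature. Teo derived the stationarity equation for HMLE \cite{Teo13}, and Glancy, Knill, and Girard bounded likelihood ratios by differentiating along the segment from a given state to $\rhoMLE$ \cite{GKG12}.

Comparison with a mixture is also a familiar device. Blum and Kalai analyzed universal portfolios by mixing the best portfolio with just enough of another to lose a factor of $e$ \cite{BK99}. Analyses of barrier algorithms often shift the optimum toward an interior point to control the barrier's value there \cite{TCL23,DMT26}. The proof below borrows this device. What it adds is a pigeonhole step on the eigenvalues, which lets the fixed weight $1/d$ deliver the full constant in Eq.~\ref{eq:Main}. I have not seen that argument elsewhere.

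\textbf{Quantum Hedging:} A state is a positive semidefinite $d\times d$ matrix of trace 1. We take $d\geq2$, since for $d=1$ there is only one state. The data consist of measurement outcomes, represented by nonzero positive semidefinite matrices $E_i$, and their counts $n_i$, which total $N$. The likelihood and the hedged likelihood are
\begin{equation}\label{eq:Likelihood}
\cL(\rho) = \prod_i \Tr[\rho E_i]^{n_i},\quad
\cL'(\rho) = \det(\rho)^\beta\cL(\rho),
\end{equation}
where factors with $n_i=0$ are omitted. Both are continuous on a compact set, so both have maximizers. Let $\rhoMLE$ and $\rhoH$ be \emph{any} maximizers of $\cL$ and $\cL'$, respectively. Then Eq.~\ref{eq:Main} holds for every $\beta>0$, with no further assumptions.

The reason is a trade-off. Moving from $\rhoH$ to $\tau$ recovers at least $1/d$ of the log-likelihood that was lost to hedging. It reduces the determinant by at most a factor of $e$, and so reduces $\beta\log\det\rho$ by at most $\beta$. If the loss exceeded $d\beta$, the move would increase $\cL'$, which is impossible. Appendix A gives the complete proof.

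Ref.~\cite{RBK10} has a second result, which explains the choice of the determinant. Suppose that all samples are measured in one orthonormal basis $\{\ket{k}\}$. The classical ``add $\beta$'' rule \cite{Lidstone20} then recommends
\begin{equation}\label{eq:AddBeta}
\rhoadd = \sum_{k=1}^d \frac{n_k+\beta}{N+d\beta}\proj{k}.
\end{equation}
Call $h$ a \emph{smooth hedging function} if it is continuous and nonnegative on the states, continuously differentiable on the full-rank states, and not identically zero. For such an $h$, \emph{the state $\rhoadd$ maximizes $h\cL$ for every basis and all counts if and only if $h(\rho)=c\det(\rho)^\beta$ for a constant $c>0$.} The constant has no effect on the estimate and is left implicit in Ref.~\cite{RBK10}. Appendix B proves this without the original's division into unitarily invariant and non-invariant $h$.

\textbf{Performance:} The same comparison determines the worst-case cost of hedging. If the weight $1/d$ in Eq.~\ref{eq:Rival} is replaced by any $t\in(0,1)$, it gives
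$$\frac{\cL(\rhoH)}{\cL(\rhoMLE)} \geq (1-t)^{(d-1)\beta/t}$$
(see Eq.~\ref{eq:Compare}). Letting $t\to0$ improves Eq.~\ref{eq:Main} to
\begin{equation}\label{eq:Sharp}
\frac{\cL(\rhoH)}{\cL(\rhoMLE)} \geq e^{-(d-1)\beta}.
\end{equation}
No larger constant works for all datasets. If $N$ measurements in one basis all give the same outcome, then $\cL(\rhoMLE)=1$, while Eq.~\ref{eq:AddBeta} gives
$$\cL(\rhoH) = \Big(\frac{N+\beta}{N+d\beta}\Big)^{N} \longrightarrow e^{-(d-1)\beta}$$
as $N\to\infty$. (Eq.~\ref{eq:Sharp} can also be extracted from Eq.~\ref{eq:Barrier}, using $\rhoH^{-1}\geq\Id$.)

\textbf{Discussion:} The three proofs differ in how much they need to know. The original one needs a whole path of maximizers. The barrier argument needs one maximizer, together with the differential structure around it: the derivative of $\log\det$, the condition for a constrained stationary point, and the tangent inequality for $\log\cL$. It is short once that matrix calculus is in place. The present proof needs the one inequality $\cL'(\rhoH)\geq\cL'(\tau)$. Its only matrix input is that adding a positive semidefinite matrix cannot lower an eigenvalue. Everything else is an inequality between real numbers.

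Because it uses so little, the proof also covers cases where the stationarity equation is unavailable. It holds unchanged for any log-concave likelihood, differentiable or not, and for maximization over any convex set of states, provided that the maximizers exist and $\cL'(\rhoH)>0$. It also covers inexact numerical maximization. If a state $\rho$ satisfies $\cL'(\rho)\geq e^{-\epsilon}\max\cL'$, we may use it in place of $\rhoH$. The leftmost $1$ in Eq.~\ref{eq:Compare} becomes $e^{\epsilon}$, and we get $\cL(\rho)\geq e^{-d(\beta+\epsilon)}\cL(\rhoMLE)$.

\textbf{Conclusions:} Hedging costs little likelihood because mixing in a fraction $1/d$ of \emph{any} state reduces a density matrix's determinant by at most a factor of $e$. This holds however small the eigenvalues are, which is why the bound depends on neither the measurement nor the number of samples.

\appendix

\section{Appendix A}

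This appendix proves Eq.~\ref{eq:Main}. Write $\lambda_k(A)$ for the $k$th largest eigenvalue of a Hermitian matrix $A$. We use Weyl's monotonicity principle \cite{HJ13}: if $A\geq B$, then $\lambda_k(A)\geq\lambda_k(B)$ for all $k$. (The span of the top $k$ eigenvectors of $B$ and that of the bottom $d-k+1$ eigenvectors of $A$ share a unit vector $\ket{v}$, and $\lambda_k(A)\geq\bra{v}A\ket{v}\geq\bra{v}B\ket{v}\geq\lambda_k(B)$.)

Let $\tau=(1-t)\rhoH+t\rhoMLE$, with $0<t<1$. Since $\tau\geq(1-t)\rhoH$, we have $\lambda_k(\tau)\geq(1-t)\lambda_k(\rhoH)$ for every $k$. Both spectra sum to 1, so $\lambda_k(\tau)\geq\lambda_k(\rhoH)$ for at least one $k$. Multiplying the eigenvalues gives
\begin{equation}\label{eq:Det}
\det\tau \geq (1-t)^{d-1}\det\rhoH .
\end{equation}
The arithmetic--geometric mean inequality $(1-t)a+tb\geq a^{1-t}b^t$, applied to each factor $\Tr[\tau E_i]$, gives
\begin{equation}\label{eq:Mean}
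\cL(\tau) \geq \cL(\rhoH)^{1-t}\,\cL(\rhoMLE)^{t}.
\end{equation}
Now $\rhoH$ maximizes $\cL'$, and $\cL'(\rhoH)\geq\cL'(\Id/d)>0$. Hence
\begin{equation}\label{eq:Compare}
1 \geq \frac{\cL'(\tau)}{\cL'(\rhoH)}
\geq (1-t)^{(d-1)\beta}\left(\frac{\cL(\rhoMLE)}{\cL(\rhoH)}\right)^{t}.
\end{equation}
Set $t=1/d$, rearrange, and use $1+x\leq e^x$:
$$\frac{\cL(\rhoMLE)}{\cL(\rhoH)} \leq \Big(1+\frac1{d-1}\Big)^{(d-1)d\beta} \leq e^{d\beta}.$$
This is Eq.~\ref{eq:Main}.

\section{Appendix B}

This appendix proves that the smooth hedging functions reproducing Eq.~\ref{eq:AddBeta} are exactly the positive multiples of $\det(\rho)^\beta$. It is independent of Appendix A.

First fix a basis and counts, and put $q_k=(n_k+\beta)/(N+d\beta)$. Singular states have $\cL'=0$, so let $\rho$ have full rank, with diagonal entries $p_k=\bra{k}\rho\ket{k}$. Hadamard's inequality \cite{HJ13} states that $\det\rho\leq\prod_k p_k$, with equality only if $\rho$ is diagonal. The weighted arithmetic--geometric mean inequality gives $\prod_k(p_k/q_k)^{q_k}\leq\sum_k p_k=1$, with equality only if $p_k=q_k$ for all $k$. Therefore
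$$\cL'(\rho) \leq \prod_k p_k^{n_k+\beta} \leq \prod_k q_k^{n_k+\beta} = \cL'(\rhoadd),$$
and $\rhoadd$ is the unique maximizer of $c\cL'$ for each $c>0$.

For the converse we compare gradients on a dense set. This idea is from Ref.~\cite{RBK10}, where it is applied to the probability simplex. Here we apply it directly to the full-rank states, which form an open convex subset of the trace-1 Hermitian matrices. All gradients are taken within that affine space.

Suppose that $h$ reproduces Eq.~\ref{eq:AddBeta}, and define $g(\rho)=h(\rho)/\det(\rho)^\beta$ on the full-rank states. For any basis and counts, the full-rank state $\rhoadd$ maximizes both $\cL'$ and $h\cL=g\cL'$. So at $\rhoadd$,
$$0 = \nabla(g\cL') = \cL'\,\nabla g + g\,\nabla\cL' = \cL'\,\nabla g.$$
Since $\cL'(\rhoadd)>0$, we get $\nabla g(\rhoadd)=0$. The states $\rhoadd$ are dense: to approach a state with eigenvalues $p_k$, use its eigenbasis and the counts $n_k=\lfloor mp_k\rfloor$, with $m\to\infty$. By continuity $\nabla g$ vanishes on all full-rank states, so $g$ is a constant $c$. Continuity of $h$ extends $h(\rho)=c\det(\rho)^\beta$ to singular states. Finally, $c>0$ because $h$ is nonnegative and not identically zero.

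\begin{thebibliography}{9}

\bibitem{RBK10}
R.~Blume-Kohout, \emph{Hedged maximum likelihood estimation}, \texttt{arXiv:1001.2029}; published as Phys. Rev. Lett. \textbf{105}, 200504 (2010). The proofs are in Appendices A and B of the arXiv version.

\bibitem{BV04}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization} (Cambridge University Press, 2004), Secs.~11.2 and 11.6.

\bibitem{Teo13}
Y.~S. Teo, \emph{Numerical Estimation Schemes for Quantum Tomography}, Ph.D. thesis, National University of Singapore, \texttt{arXiv:1302.3399} (2013), Sec.~1.5.

\bibitem{GKG12}
S.~Glancy, E.~Knill, and M.~Girard, \emph{Gradient-based stopping rules for maximum-likelihood quantum-state tomography}, \texttt{arXiv:1205.4043} (2012), Sec.~2.

\bibitem{BK99}
A.~Blum and A.~Kalai, \emph{Universal portfolios with and without transaction costs}, Machine Learning \textbf{35}, 193 (1999).

\bibitem{TCL23}
C.-E. Tsai, H.-C. Cheng, and Y.-H. Li, \emph{Fast minimization of expected logarithmic loss via stochastic dual averaging}, \texttt{arXiv:2311.02557} (2023), Appendix B.5.

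\bibitem{DMT26}
A.~De~Marchi, Y.~Malitsky, and A.~B. Taylor, \emph{Mirror descent algorithms with logarithmic barriers}, \texttt{arXiv:2608.22834} (2026). Sec.~3.2 reviews the shifted-point argument.

\bibitem{Lidstone20}
G.~J. Lidstone, Transactions of the Faculty of Actuaries \textbf{8}, 182 (1920).

\bibitem{HJ13}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed. (Cambridge University Press, 2013), Secs.~4.3 and 7.8.

\end{thebibliography}

\end{document}
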